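# INDUCTIVE INFERENCE: STRONG IDENTIFICATION ON PROBABILISTIC SOURCES

Claude

*Autonomous unpublished manuscript*

A physicist has a law that has never disagreed with experiment, but the computation of its next prediction has not finished. The law may be correct and slow, or the computation may never end. How long should the law be kept?

Blum and Blum [6] answered this for data produced by a deterministic program: keep the law until a rival accounts for the data much faster. Their rule is *strong* (now usually called *reliable*), in that it never settles on a wrong law when the data are recursive. It identifies arbitrarily difficult 0-1 valued functions, and every such strong machine is subsumed by a version of it. But they also record an observation of Paul Young. Their machine does settle on a wrong law when it is fed coin tosses, since no rival accounts for those.

This paper answers the question for data produced by probabilistic programs. Call a machine *stochastically strong* if each such program has probability zero of making it settle on a wrong law. The laws themselves may be deterministic or probabilistic. We prove three things.

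- The defect that Young noticed cannot be repaired. Any machine that identifies the 0-1 valued functions compressed with respect to one simple operator of [6] is misled by a fair coin with positive probability (Theorem 1).
- Stochastically strong identification has an exact characterization, in which a form of logical depth takes the place of compression (Theorem 2, the main result). Roughly, a slow law may be kept as long as additional computing time keeps improving the best available description of the data.
- The amount of data needed has a sharp threshold (Theorem 3). Suppose an order independent machine must drop a nonterminating law, with probability at least 1/2, on a sample of recursively bounded size from any $k$-bit probabilistic program. If this size is $o(2^k)$, then the 0-1 valued recursive functions that it identifies by deterministic laws can be identified by enumeration. Size $16\cdot 2^k$ allows arbitrarily difficult functions. Against deterministic programs, $8k$ is enough.

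Our setting combines those of Gold [7] and Solomonoff [13]. Reliable inference of functions is surveyed in [16], and reliable learners that toss their own coins are studied in [9]. Identification of computable measures, without the requirement of strongness, is studied in [15], [3] and [1]. Logical depth is due to Bennett [2], and the version that compares two recursive time bounds to Lathrop and Lutz [10]. The closest technical work concerns effectively closed sets whose members no probabilistic program can produce: see Jockusch and Soare [8], Levin [12], and Bienvenu and Porter [4], [5]. We indicate below where their arguments are used.

## 1. Introduction

Let $N$ be the natural numbers and $R$ the total recursive functions. Fix an acceptable numbering $(\phi_i)$ with a complexity measure $(\Phi_i)$. We write $f|\ell$ for the string $f(0),\dots,f(\ell-1)$, and we also regard strings as finite functions. Fix an effective list $\sigma_0,\sigma_1,\dots$ of all strings over $N$.

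A *source* is a Turing machine that can toss a fair coin and that prints a finite or infinite sequence of natural numbers. It *prints* $\sigma$ if its output begins with $\sigma$. It is *proper* if its output is infinite with probability 1.

Let $U$ be the source that reads tosses of the form $1^e0$ and then simulates the $e$th source on the remaining tosses. For a binary word $p$, let $U_p$ be $U$ with its first tosses fixed to $p$. We call $U_p$ a *$k$-bit source* if $|p|\le k$. Every source has the output distribution of some $U_p$, and for every event $E$ concerning the output,

$$\Pr\nolimits_{U_p}(E)\le 2^{|p|}\Pr\nolimits_U(E). \tag{1}$$

Let $\xi(\sigma)$ be the probability that $U$ prints $\sigma$. This is Solomonoff's a priori probability, and it is always positive. Let $\xi_s(\sigma)$ be the probability that $U$ prints $\sigma$ within $s$ steps. For each $s$ we can compute the finitely many nonzero values of $\xi_s$, which are dyadic rationals. One may think of $-\log_2\xi_s(\sigma)$ as the number of bits needed to describe $\sigma$ in time $s$. On sets of strings, these functions denote sums.

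A *hypothesis space* is an effective sequence $S_0,S_1,\dots$ of sources. Fix one; it is arbitrary unless we say otherwise. Let $\mu_i(\sigma)$ be the probability that $S_i$ prints $\sigma$. The *running time* $T_i(x)$ is the least $s$ such that $S_i$ prints at least $x$ values within $s$ steps with probability greater than $1-2^{-x}$. It is $\infty$ if there is no such $s$. The predicate $T_i(x)\le s$ is decidable, $T_i$ is nondecreasing, and $i$ is proper iff $T_i$ is everywhere finite.

Say that $i$ *explains* a total function $f$ if $i$ is proper and, for some constant $c$,

$$\xi(f|\ell)\le c\,\mu_i(f|\ell)\quad\text{for all }\ell .$$

For 0-1 valued sources this says that $f$ is Martin-Löf random for $\mu_i$ [11], which is the criterion of [15] and [3]. A proper hypothesis explains almost all of its own outputs. Indeed, the minimal strings with $\xi(\sigma)>c\,\mu_i(\sigma)$ are pairwise incomparable, so their total $\mu_i$-probability is at most $1/c$.

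An *inductive inference machine* $M$ is a recursive function from finite sequences of pairs $(x,y)$ and pauses $*$ to hypotheses. For a string $\sigma$, let $M(\sigma)$ be its value on the pairs of $\sigma$ in increasing order. For total $f$, write $M[f]\downarrow i$ if $M(f|\ell)=i$ for almost all $\ell$. If this $i$ explains $f$, then $M$ *identifies* $f$.

As in [6], $M$ is *order independent* if convergence to $i$ on one enumeration of a partial function implies convergence to $i$ on all of its enumerations. For such a machine the notation $M[\sigma]\downarrow i$ also makes sense for finite $\sigma$. It gives the verdict of $M$ when it has only the sample $\sigma$ but unlimited time.

**Definition.** $M$ is *stochastically strong* if every source has probability 0 of printing a total $f$ on which $M$ converges to a hypothesis that does not explain $f$.

By (1), it is enough to check the source $U$.

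**Example 1.** In the *deterministic space*, $S_i$ computes and prints $\phi_i(0),\phi_i(1),\dots$. Here $T_i(x)$ is the time taken for the first $x$ values, and $i$ explains $f$ iff $\phi_i=f$. So identification has its usual meaning. Each recursive function is printed by some source with probability 1, and so a stochastically strong machine is strong on $R$.

**Example 2.** In the *full space*, $(S_i)$ lists all sources. A machine may then conjecture that the data are noise, or a noisy version of a recursive function.

**Example 3.** Let $C$ be the set of 0-1 valued recursive $f$ having an index $i$ such that, for every index $j$ of $f$ and every $x$,

$$\Phi_i(x)\le\max\{\Phi_j(y)\mid y\le 2\max\{i,j,x\}\}.$$

These are the 0-1 valued functions that are everywhere compressed for the operator $g\mapsto\lambda x[\max\{g(0),\dots,g(2x)\}]$. By Theorem 4, part 1, of [6], a machine strong on $R$ identifies $C$. Young's observation concerns this machine.

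## 2. Elimination

All of our machines have one form. There is an effective list of *candidates*, each carrying a hypothesis, and the sequence of these hypotheses is not eventually constant. There is also a recursively enumerable relation "this finite function *refutes* this candidate." A candidate *survives* on $f$ if no finite part of $f$ refutes it.

The machine outputs the hypothesis of its current candidate. With each input it enumerates the relation further, and it advances by one candidate if it has found the current one refuted. Thus it converges iff some candidate survives, and then to the hypothesis of the first survivor. We call such a machine *eliminative*. It is order independent.

Let $u_{i,s}(\sigma)$ be the probability that the output of $S_i$ after $s$ steps is a prefix or an extension of $\sigma$. This rational is computable, nonincreasing in $s$, and at least $\mu_i(\sigma)$. It tends to $\mu_i(\sigma)$ if $i$ is proper. For a candidate with hypothesis $i$ and constant $c$, we use the following test.

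> **Test A.** Refute the candidate if $\xi_s(f|\ell)>c\,u_{i,s}(f|\ell)$ for some $\ell$ and $s$.

If $i$ explains $f$, then $(i,c)$ passes test A for all large $c$. Conversely, if $i$ is proper and $(i,c)$ passes, then $i$ explains $f$. When all hypotheses are proper nothing more is needed, and we have identification by enumeration as in [15]. The difficulty lies in getting rid of improper hypotheses.

**Lemma 1.** Let $M$ be an eliminative machine that applies test A, possibly among other tests, to every candidate. Suppose that every source has probability 0 of printing a total function on which a candidate with an improper hypothesis survives. Then $M$ is stochastically strong. Moreover, $M$ identifies every $f$ that has an explanation and on which some candidate survives.

*Proof.* The first assertion follows from the properties of test A. For the second, let $i$ explain $f$. It suffices to show that no improper candidate survives on $f$. Suppose one does.

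Let $F_\ell$ be the set of strings of length $\ell$ that extend no refutation of this candidate found in $\ell$ steps of enumeration. Then $f|\ell\in F_\ell$, and by assumption $\mu_i(F_\ell)\to0$. Since $i$ is proper and $F_\ell$ is decidable, the real $\mu_i(F_\ell)$ is computable from $\ell$. So from $x$ we can find $\ell_x$ with $\mu_i(F_{\ell_x})<4^{-x}$.

Consider the source that chooses $x$ with probability $2^{-x-1}$, runs independent copies of $S_i$ until the first $\ell_x$ values of one lie in $F_{\ell_x}$, and prints those values. Let it be $U_p$. As $i$ explains $f$, we have $\mu_i(f|\ell_x)>0$. By (1),

$$\xi(f|\ell_x)\ge 2^{-|p|}\,2^{x-1}\mu_i(f|\ell_x)\quad\text{for all }x.$$

This contradicts the assumption that $i$ explains $f$. ∎

## 3. The Fair Coin

One might hope to cure the machine of example 3 by adding a test for randomness, or by letting it conjecture "noise." Neither can work.

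**Theorem 1.** In any hypothesis space, let $M$ identify every function in $C$. Then, on a sequence of fair coin tosses, $M$ converges with positive probability to an improper hypothesis.

Call a prefix-closed set of binary strings a *null tree* if the fraction of the strings of length $\ell$ that belong to it tends to 0. This holds iff its infinite paths form a set of measure 0.

**Lemma 2.** Given a uniformly decidable sequence of null trees, some $f\in C$ is a path of none of them.

*Proof of lemma.* Let block $k$ be the interval $[k^2,(k+1)^2)$. We define $f=\phi_i$ one block at a time. By the recursion theorem and padding, the construction may use its own index $i$, and $i\ge25$.

On reaching block $k$, compute $s_k=\max\{\Phi_i(x)\mid x<k^2\}$. These values exist because the earlier blocks are finished. For each $j<k^2$ such that $\Phi_j(y)\le s_k$ throughout block $k$, declare *forbidden* the word that $\phi_j$ spells on that block. The forbidden words make up a fraction at most $\varepsilon_k=k^2/2^{2k+1}$ of the binary words for the block. Since $\sum\varepsilon_k=10/27$, we have $\prod(1-\varepsilon_k)>1/2$.

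We escape the trees in turn. Suppose the string $\rho$ built so far ends at a block boundary, and let $Z$ be the next tree. Find a square $\ell>|\rho|$ such that fewer than half of the extensions of $\rho$ of length $\ell$ lie in $Z$. Define the *weight* of a string to be the fraction of its extensions of length $\ell$ that lie in $Z$.

Fill in the blocks up to $\ell$, each time with an unforbidden word that gives the least weight. The average over all words for block $k$ equals the previous weight, so this step multiplies the weight by at most $1/(1-\varepsilon_k)$. The weight starts below $1/2$ and therefore ends below 1. At length $\ell$ it is 0 or 1. Hence $f|\ell\notin Z$.

It remains to show that $f\in C$. Let $\phi_j=f$ and $m=\max\{i,j,x\}$, and put $k=\lfloor\sqrt m\rfloor+1$. Since $m\ge25$, block $k$ lies within $(m,2m]$. We have $j<k^2$, and the word of $\phi_j$ on this block was not forbidden. So some $y\le 2m$ has $\Phi_j(y)>s_k\ge\Phi_i(x)$. □

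*Proof of theorem.* Suppose the probability is 0. Put $i_n=M(\sigma_n)$. For $c\ge1$, let $Z_{n,c}$ consist of the binary strings $\tau$ comparable with $\sigma_n$ such that

(a) $M(\tau|\ell)=i_n$ whenever $|\sigma_n|\le\ell\le|\tau|$, and

(b) $u_{i_n,s}(\tau|\ell)\ge1/c$ for all $\ell,s\le|\tau|$.

These trees are uniformly decidable. If $i_n$ is improper, then $Z_{n,c}$ is null by (a) and our supposition. If $i_n$ is proper, then by (b) each path has $\mu_{i_n}$-probability at least $1/c$. So there are at most $c$ paths, and again the tree is null.

Now let $f\in C$. Choose a prefix $\sigma_n$ of $f$ from which on $M$ is constant, so that $i_n$ explains $f$. Since $f$ is recursive, $\xi(f|\ell)$ is bounded away from 0, and hence so is $\mu_{i_n}(f|\ell)$. Thus $f$ is a path of some $Z_{n,c}$. This contradicts Lemma 2. ∎

**Corollary.** In the full space, one machine identifies $C$ and another identifies almost every sequence of fair coin tosses, but no machine, strong or not, does both.

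Adding one recursive function to an identifiable set of functions leaves it identifiable. The corollary shows that adding one probabilistic law need not. A non-union theorem for two classes of measures appears in [1].

## 4. Strong Identification on Sources

The criterion of [6] is satisfied whenever all fast rivals fail, and on noise they do fail. We ask for more: a fast rival must be *beaten*, by a stated number of bits and by a stated deadline.

A *general recursive operator* is an algorithm that computes a value from $x$ and a function $g$, and halts for every $x$ and every total $g$. A *schedule* $\mathcal O=(L,O)$ is a pair of such operators with $L(g,x)\ge x$. To *run the schedule on* $(g,x)$ is to compute

$$\ell=L(g,x),\qquad t=g(\ell),\qquad s=O(g,x),$$

reading $g(0),g(1),\dots$ in order as they are needed. Here $\ell$ is an amount of data, $t$ is the time that the bound $g$ allows for that much data, and $s$ is the deadline.

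**Definition.** A total function $f$ is *everywhere $\mathcal O$-deep* if there are a hypothesis $i$ explaining $f$ and a constant $c$ with the following property. For every total $\Phi_j$ and every $x\ge\max\{c,j\}$, the numbers $\ell,t,s$ obtained by running $\mathcal O$ on $(\Phi_j,x)$ satisfy

$$T_i(x)\le s\qquad\text{or}\qquad \xi_s(f|\ell)\ge2^x\,\xi_t(f|\ell). \tag{2}$$

So by the deadline, either the law has made its first $x$ predictions, or the description of the data has become $x$ bits shorter than it was at time $t$.

The second alternative is a depth condition in the sense of [2] and [10]. The first cuts it off at the running time of the law. This is why recursive functions can qualify, although none is deep in Bennett's sense.

**Theorem 2.** Fix any hypothesis space.

1. For every schedule $\mathcal O$ there is a stochastically strong, order independent $M$, uniform in $\mathcal O$, such that for all total $f$,
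$$f\text{ is everywhere }\mathcal O\text{-deep}\ \Rightarrow\ M\text{ identifies }f.$$
2. For every stochastically strong $M$ there is a schedule $\mathcal O$, uniform in $M$, such that for all total $f$,
$$M\text{ identifies }f\ \Rightarrow\ f\text{ is everywhere }\mathcal O\text{-deep}.$$

*Proof of 1.* The machine would like to check (2), but it cannot tell which $\Phi_j$ are total. We adapt the patching lemma of [6].

**Lemma 3.** There is a recursive $\pi$, uniform in $\mathcal O$, such that $m=\pi(j,x)$ satisfies $m\ge x$ and the following.

(i) If the run of $\mathcal O$ on $(\Phi_m,m)$ halts, then $\Phi_m$ is total.

(ii) If $\phi_j$ is total, then so is $\Phi_m$, and $\Phi_m(y)>\phi_j(y)$ for all $y\le L(\Phi_m,m)$.

*Proof of lemma.* By the recursion theorem and padding, find $m\ge x$ such that

> $\phi_m(y)=$ "Compute $\Phi_m(0),\dots,\Phi_m(y-1)$ and supply them to the run of $\mathcal O$ with second argument $m$. If the run halts on these values, output 0. If it asks for the next value, compute $\phi_j(y)$; then diverge if $\Phi_m(y)\le\phi_j(y)$, and output 0 otherwise."

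The run must halt or ask, because it halts on every total extension of the values supplied. The instruction to diverge is never reached, since $\Phi_m(y)\le\phi_j(y)$ implies that $\phi_m(y)$ converges.

Suppose the run on $(\Phi_m,m)$ halts. The values that it read exist, and $\phi_m$ converges on all later arguments by induction. This gives (i). If $\phi_j$ is total, then $\phi_m$ is total by induction. The run asks for every value up to the one at $L(\Phi_m,m)$, and this gives (ii). □

Let $M$ be the eliminative machine whose candidates are all pairs $(i,c)$, subject to test A and to the following test.

> **Test B.** For each $j$ and each $x\ge c$, put $m=\pi(j,x)$ and run $\mathcal O$ on $(\Phi_m,m)$. If the run halts with $\ell,t,s$ such that $T_i(m)>s$ and $\xi_s(f|\ell)<2^m\xi_t(f|\ell)$, refute the candidate.

Suppose $f$ is everywhere $\mathcal O$-deep by way of $i$. For large $c$ the candidate $(i,c)$ passes test A. It also passes test B, by Lemma 3(i) and condition (2) with both $j$ and $x$ equal to $m$.

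By Lemma 1 and (1), it remains to prove the following. For improper $i$ and any $c$, the event $E$ that $U$ prints a total function on which $(i,c)$ survives has probability 0.

The numbers $\xi(N^\ell)$ are nonincreasing. Let $\lambda$ be their limit. Given $\varepsilon>0$, choose a rational $\rho$ with $\lambda-\varepsilon<\rho<\lambda$. The function

$$\phi_j(\ell)=\text{the least }t\text{ such that }\xi_t(N^\ell)>\rho$$

is total recursive. Take any $x\ge c$ so large that $T_i(x)=\infty$ and $\xi(N^x)<\lambda+\varepsilon$. Put $m=\pi(j,x)$. By Lemma 3(ii), the run on $(\Phi_m,m)$ halts with numbers $\ell,t,s$ such that $\ell\ge m\ge x$ and $t>\phi_j(\ell)$.

Since $T_i(m)=\infty$, on the event $E$ the source $U$ prints a member of

$$F=\{\tau\in N^\ell\mid \xi_s(\tau)\ge2^m\xi_t(\tau)\}.$$

The probability that it does so within $t$ steps is $\xi_t(F)\le2^{-m}\xi_s(F)\le2^{-x}$. The probability that it does so later is at most $\xi(N^\ell)-\xi_t(N^\ell)<2\varepsilon$. Hence $\Pr(E)\le2^{-x}+2\varepsilon$. As $x$ may be arbitrarily large and $\varepsilon$ arbitrarily small, $\Pr(E)=0$.

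*Proof of 2.* The strings on which $M$ clings to an improper hypothesis have small total probability. A source that has time to locate them can therefore give each one a much larger probability. Bienvenu and Porter use such a rescaling for members of deep $\Pi^0_1$ classes [5, Theorem 9], where a recursive rate of decay is given. We have no such rate, and we do not know which hypotheses are improper.

Put $i_n=M(\sigma_n)$. For $\ell\ge|\sigma_n|$, let $G(n,\ell)$ be the set of $\tau\in N^\ell$ extending $\sigma_n$ such that $M(\tau|y)=i_n$ whenever $|\sigma_n|\le y\le\ell$.

The events "$U$ prints a member of $G(n,\ell)$" decrease with $\ell$. On their intersection, $U$ prints a total function on which $M$ converges to $i_n$. Since $M$ is stochastically strong,

$$i_n\text{ improper}\ \Rightarrow\ \lim_\ell\,\xi(G(n,\ell))=0. \tag{3}$$

Let

$$W(x,\ell)=\bigcup\{G(n,\ell)\mid n\le x\text{ and }T_{i_n}(x)>\ell\},$$

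which is a decidable set. Define

> $L(g,x)=$ "Output the least $\ell\ge\max\{x,|\sigma_0|,\dots,|\sigma_x|\}$ such that $\xi_{g(\ell)}(W(x,\ell))\le2^{-4x}$."

For large $\ell$, the only $n\le x$ that contribute to $W(x,\ell)$ are those with $T_{i_n}(x)=\infty$. So by (3) the search ends for every total $g$. Thus $L$ is general recursive.

Next consider the following source.

> "Choose $x$ and $j$ independently, with probabilities $2^{-x-1}$ and $2^{-j-1}$. Try to compute $\ell=L(\Phi_j,x)$ and $t=\Phi_j(\ell)$. If this succeeds, print a string $\tau\in W(x,\ell)$, choosing $\tau$ with probability $2^{4x}\xi_t(\tau)$. With the remaining probability print nothing."

The last choice involves finitely many dyadic probabilities, and their sum is at most 1 by the definition of $L$. Let this source be $U_p$, and put $x_0=|p|+3$. Suppose that $\Phi_j$ is total and $x\ge\max\{x_0,j\}$. By (1), every $\tau\in W(x,\ell)$ satisfies

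$$\xi(\tau)\ge2^{-|p|}\,2^{-2x-2}\,2^{4x}\xi_t(\tau)\ge2^{x+1}\xi_t(\tau). \tag{4}$$

Define

> $O(g,x)=$ "If $x<x_0$, output 0. Otherwise compute $\ell=L(g,x)$ and $t=g(\ell)$. Output the least $s\ge\ell$ such that either
>
> (a) $\xi_s(\tau)\ge2^x\xi_t(\tau)$ for all $\tau\in W(x,\ell)$, or
>
> (b) for each $j\le x$ there is a $y\le s$ with $\Phi_j(y)\ne g(y)$."

Condition (a) is decidable, because only finitely many $\tau$ have $\xi_t(\tau)>0$. Condition (b) is decidable from $g$, because the predicate $\Phi_j(y)=z$ is decidable.

Let $g$ be total. If $g=\Phi_j$ for some $j\le x$, then (b) never holds, and (a) eventually holds by (4). Otherwise (b) eventually holds. Thus $O$ is general recursive, and $\mathcal O=(L,O)$ is a schedule, uniform in $M$.

Finally, suppose $M[f]\downarrow i$ and $i$ explains $f$. Choose a prefix $\sigma_n$ of $f$ from which on $M$ is constant, and put $c=\max\{n,x_0\}$. Let $\Phi_j$ be total, let $x\ge\max\{c,j\}$, and run $\mathcal O$ on $(\Phi_j,x)$.

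If $T_i(x)\le\ell$, then $T_i(x)\le s$. If not, then $f|\ell\in G(n,\ell)\subseteq W(x,\ell)$. The search for $s$ ended by (a), so $\xi_s(f|\ell)\ge2^x\xi_t(f|\ell)$. This proves (2). ∎

**Corollary.** Let $\mathcal S$ be a set of proper sources. Some stochastically strong machine identifies almost every output of every member of $\mathcal S$ iff, for one schedule $\mathcal O$, almost every output of every member of $\mathcal S$ is everywhere $\mathcal O$-deep.

**Remark.** Part 2 uses strongness on $U$, which is not proper. One may prefer to demand strongness only on proper sources, that is, on computable measures. The theorem then holds with two changes. The operators need halt only for recursive $g$. Also, $\xi_{g(\ell)}(\tau)$ is replaced by the probability that $U$ prints $\tau$ and, for each $y\le\ell$, has printed $y$ values by step $g(y)$.

For part 2, apply strongness to the proper source that follows $U$ until one of these deadlines is missed and prints zeros afterwards. This shows that $L$ halts on recursive $g$, and the rest is unchanged.

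For part 1, let $U_p$ be proper. Let $\phi_j(y)$ be the least time by which $U$, given first tosses $p$, prints $y$ values with probability greater than $1-\varepsilon2^{-y}$. By Lemma 3(ii), the probability under $U_p$ of missing a deadline up to $\ell$ is at most $\varepsilon$. The estimate for $E$ becomes $\varepsilon+2^{|p|-x}$. The second assertion of Lemma 1 used only proper sources.

## 5. Applications

We now show that stochastically strong machines go well beyond enumeration. The next lemma is Levin's construction [12, proof of Theorem 1], in the form that we need. Let $I_b=[2^b,2^{b+1})$.

**Lemma 4.** There is a partial recursive 0-1 valued $\psi$, whose domain lies within the first halves of the intervals $I_b$, such that for every $b$,

$$\xi\{\sigma\in N^{2^{b+1}}\mid\sigma\text{ agrees with }\psi\text{ on }I_b\cap\operatorname{domain}(\psi)\}\le2^{2-b}.$$

Consequently, every source has probability 0 of printing a total function that agrees with $\psi$ at almost all points of its domain.

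*Proof.* Treat each $b$ separately. Call $\sigma\in N^{2^{b+1}}$ *live* if it agrees with the part of $\psi$ defined so far on $I_b$.

At stage $s$, check whether the live strings have $\xi_s$-mass greater than $2^{2-b}$. If so, take the first unused $y\in I_b$. Set $\psi(y)=v$, where $v\in\{0,1\}$ is chosen so that the live strings with $\sigma(y)=v$ carry at most half of that mass.

Each such step kills a new set of strings of $\xi$-mass greater than $2^{1-b}$. So fewer than $2^{b-1}$ steps are ever called for. After the last one, the live strings have $\xi_s$-mass at most $2^{2-b}$ for all later $s$, which gives the bound. The consequence follows from (1) by letting $b\to\infty$. □

Let $\Psi(y)$ be the running time of a fixed Turing machine for $\psi$.

**Proposition.** Let $(D_r)$ be an effective list of general recursive operators, and let $\delta$ be partial recursive with the same domain as $\psi$. One stochastically strong machine identifies every $f$ having an explanation $i$ such that, for some $r$ and almost all $y\in\operatorname{domain}(\psi)$,

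$$\delta(y)<T_i(y)\ \Rightarrow\ D_r(f,y)=\psi(y). \tag{5}$$

*Proof.* Use candidates $(i,c,r)$. Apply test A, and also refute the candidate if (5) fails at some $y\ge c$ in the domain of $\psi$. For each $f$ as in the statement, some candidate survives.

If $i$ is improper, then $T_i(y)=\infty$ for almost all $y$. Survival then implies that $D_r(f,\cdot)$ agrees with $\psi$ at almost all points of its domain. A source followed by $D_r$ is again a source, so this has probability 0 by Lemma 4. Now apply Lemma 1. ∎

In both applications below, $T_i(y)$ is finite whenever $\Phi_i(0),\dots,\Phi_i(y-1)$ are. Taking the maximum of the empty set to be 0, the function

$$q(y,z)=\max\{T_i(y)\mid i\le y\text{ and }\Phi_i(x)\le z\text{ for all }x<y\}$$

is therefore recursive. It is nondecreasing in $z$.

**1. The halting problem seen through noise.** When $\Phi_i(x)$ converges, let $K_i(x)$ be 1 if $\Phi_x(x)\le\Phi_i(x)$, and 0 otherwise. Consider the $K_i$ with $\Phi_i$ total and nondecreasing. These are the approximations to the halting problem in application 2 of [6]. They lie in no recursively enumerable set of total functions [14].

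Fix a rational $\eta$ with $0\le\eta<1/2$. Let $S_i$ compute $K_i(0),K_i(1),\dots$ and print them, reversing each value independently with probability $\eta$.

*One stochastically strong machine identifies almost every output of $S_i$, for every $i$ such that $\Phi_i$ is total and nondecreasing.* For $\eta=0$, it identifies the functions $K_i$ themselves.

To see this, compute from $y$ a set $J_y$ of $2y+1$ indices $a\ge y$, each such that $\phi_a(a)$ converges iff $\psi(y)=1$. Let $D(f,y)$ be 1 if $f(a)=1$ for most $a\in J_y$, and 0 otherwise. Put $\delta(y)=0$ if $\psi(y)=0$, and

$$\delta(y)=q\big(y,\max\{\Phi_a(a)\mid a\in J_y\}\big)\quad\text{if }\psi(y)=1.$$

Let $y\ge i$. If $\psi(y)=0$, then $K_i$ is 0 throughout $J_y$. Suppose that $\psi(y)=1$ and $\delta(y)<T_i(y)$. Since $T_i(y)\le q(y,\Phi_i(y))$, each $a\in J_y$ has $\Phi_a(a)<\Phi_i(y)\le\Phi_i(a)$. So $K_i$ is 1 throughout $J_y$.

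By Hoeffding's inequality, the noise reverses the majority on $J_y$ with probability at most $\exp(-2(2y+1)(1/2-\eta)^2)$. These bounds have a finite sum. So with probability 1, condition (5) holds for almost all $y$. With probability 1 the output is also explained by $i$, and the proposition applies.

**2. Complete problems.** Take the deterministic space, with $\phi_i$ the $i$th multitape Turing machine on binary inputs and $\Phi_i$ its running time. Let $t$ range over the nondecreasing time-constructible functions with $t(n)>n$.

*One stochastically strong machine identifies the characteristic function of every set that is complete, under polynomial-time many-one reductions, for any of the classes* $\mathrm{DTIME}(t)$. It is told neither $t$ nor the reduction.

Let $(\rho_r)$ list the polynomial-time functions. Put $D_r(f,y)=f(\rho_r(y))$ and $\delta(y)=q(y,\,y\Psi(y))$. Suppose that $f=\phi_i$ is complete for $\mathrm{DTIME}(t)$ and $\Phi_i(x)=O(t(|x|))$.

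For large $y$ we have $T_i(y)\le q(y,\,y\,t(|y|))$. So $\delta(y)<T_i(y)$ implies $\Psi(y)<t(|y|)$. The set $\{y\mid\Psi(y)\le t(|y|)\text{ and }\psi(y)=1\}$ belongs to $\mathrm{DTIME}(t)$, so some $\rho_r$ reduces it to $f$. This $r$ satisfies (5).

By Theorem 2, all of these complete problems are everywhere $\mathcal O$-deep for a single schedule $\mathcal O$. By Theorems 1 and 2, no single schedule does the same for $C$.

## 6. Sample Size

A stochastically strong machine drops an improper hypothesis eventually. We now ask how much data this takes, placing no limit on computing time.

**Definition.** Let $M$ be order independent, and let $\nu$ be recursive with $\nu(k)\ge k$. Call $\nu$ a *sample bound* for $M$ if the following holds for each improper $i$ and all sufficiently large $k$. For every proper $k$-bit source, with probability at least $1/2$ the first $\nu(k)$ values form a string $\sigma$ such that $M[\sigma]$ does not converge to $i$.

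Call $\nu$ a *deterministic sample bound* if this is required only of those $k$-bit sources that print one fixed total function with probability 1.

Say that $i$ is *$h$-easy* if $T_i(x)\le h(x)$ for almost all $x$. In the deterministic space, for recursive $h$, the functions with an $h$-easy index lie in a recursively enumerable set of total functions. (Run each $S_i$ under each clock $\max\{c,h(x)\}$, with default value 0.) They can therefore be identified by enumeration. A set of functions contains *arbitrarily difficult* ones if for each recursive $h$ it has a member with no $h$-easy index.

**Theorem 3.**

1. In any hypothesis space, let the order independent machine $M$ have a sample bound $\nu$ with $\liminf\nu(k)/2^k=0$. Then there is a recursive $h$ such that every hypothesis to which $M$ converges on a total 0-1 valued function is $h$-easy.
2. In the deterministic space, some stochastically strong machine with sample bound $16\cdot2^k$ identifies arbitrarily difficult 0-1 valued functions.
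3. In the deterministic space, some machine strong on $R$ with deterministic sample bound $8k$ identifies arbitrarily difficult 0-1 valued functions.

The two counting devices behind the threshold are Levin's. One is Lemma 4. The other, used in part 1, is to guess the logarithm of the size of a co-enumerable set [12, Section 3]. What we add is their consequence for inference.

*Proof of 1.* Say that a finite sequence $\alpha$ of pairs and pauses *locks* $M$ on a partial function $f$ if $\alpha$ is contained in $f$ and $M(\alpha')=M(\alpha)$ for every extension $\alpha'$ contained in $f$. By order independence, this implies $M[f]\downarrow M(\alpha)$.

Conversely, if $M$ converges on $f$, then some $\alpha$ locks it. Otherwise we could alternately force a change of mind and append the next datum, obtaining an enumeration of $f$ on which $M$ diverges. This is the argument of [6, Section 2].

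Let $\ell_\alpha$ be the least number exceeding all arguments that occur in $\alpha$. For $\ell\ge\ell_\alpha$, put

$$V(\alpha,\ell)=\{\sigma\in\{0,1\}^\ell\mid\alpha\text{ locks }M\text{ on }\sigma\}.$$

The complement of this set is recursively enumerable, uniformly in $\alpha$ and $\ell$.

We claim that if $i=M(\alpha)$ is improper, then some $V(\alpha,\ell)$ is empty. Suppose not, and let $U_p$ be the following source.

> "Read tosses of the form $1^c0$. Find the least $k\ge2c$ with $\nu(k)<2^{k-2c}$, and put $\ell=\nu(k)$. Read $k-2c$ more tosses as a number $m$. Delete from $\{0,1\}^\ell$ the strings found to lie outside $V(\alpha,\ell)$, until fewer than $2^{m+1}$ remain. Print one of the remaining strings, chosen uniformly, and then print zeros forever."

The number $k$ exists by the assumption on $\nu$. Take any $c>\max\{|p|,\ell_\alpha\}$, so that $\ell\ge k\ge\ell_\alpha$. Put $m=\lfloor\log_2|V(\alpha,\ell)|\rfloor$. Then $m\le\ell<2^{k-2c}$, so $m$ can be written with $k-2c$ bits.

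Fix the tosses that specify $c$ and $m$. The resulting source is given by $|p|+(c+1)+(k-2c)\le k$ bits. Since $2^m\le|V(\alpha,\ell)|<2^{m+1}$, it is proper, and it prints a member $\sigma$ of $V(\alpha,\ell)$ with probability greater than $1/2$. Each such $\sigma$ has $M[\sigma]\downarrow i$. As $k\ge2c$ can be made arbitrarily large, this contradicts the sample bound. The claim follows.

List all finite sequences of pairs and pauses as $\alpha_0,\alpha_1,\dots$, and define

> $h(x)=$ "For each $n\le x$, search at once for an $s$ with $T_{M(\alpha_n)}(x)\le s$ and for an $\ell\ge\ell_{\alpha_n}$ with $V(\alpha_n,\ell)$ empty, until one is found. Output the largest $s$ so found, or 0 if there is none."

By the claim, $h$ is total. Let $f$ be total and 0-1 valued with $M[f]\downarrow i$, and let $\alpha_n$ lock $M$ on $f$. Then $f|\ell\in V(\alpha_n,\ell)$ for all $\ell\ge\ell_{\alpha_n}$, so the second search never succeeds for this $n$. Hence $T_i(x)\le h(x)$ for all $x\ge n$.

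*Proof of 2.* Take the eliminative machine with one candidate for each index $i$. Refute $i$ if $\phi_i(x)$ converges to a value other than $f(x)$ for some $x$. Also refute it if some $y\in\operatorname{domain}(\psi)$ has $\Psi(y)\le T_i(y)$ and $f(y)\ne\psi(y)$.

A proper survivor on a total $f$ is an index of $f$. An improper $i$ can survive only on data that agree with $\psi$ on all sufficiently late intervals $I_b$. So the machine is stochastically strong by Lemma 4.

Next let $i$ be improper, let $k$ be large, and put $b=k+3$. If $\sigma$ has length $2^{b+1}=16\cdot2^k$ and $M[\sigma]\downarrow i$, then $\sigma$ agrees with $\psi$ on $I_b$. By Lemma 4 and (1), a $k$-bit source prints such a string with probability at most $2^k2^{2-b}=1/2$. This gives the sample bound.

Let $g$ be any 0-1 valued recursive function. By the recursion theorem, choose $i$ with

> $\phi_i(y)=$ "Compute $T_i(y)$. If $\Psi(y)\le T_i(y)$, output $\psi(y)$. Otherwise output $g(y)$."

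Computing $T_i(y)$ requires only $\phi_i(0),\dots,\phi_i(y-1)$, so $f=\phi_i$ is total by induction. The candidate $i$ survives on $f$. Thus $M$ converges on $f$ and, being strong on $R$, identifies it.

Moreover, $f=g$ on the set $H$ made up of the second halves of the intervals $I_b$, $b\ge1$. Given any effective list of total functions, choose $g$ to differ from the $n$th of them at the $n$th point of $H$. Then $f$ is not in the list. So $M$ identifies arbitrarily difficult functions.

*Proof of 3.* For $b\ge1$, call a word $w$ of length $2^{b-1}$ *$s$-heavy* if the strings of length $2^{b+1}$ that carry $w$ on the first half of $I_b$ have $\xi_s$-mass greater than $2^{-|w|}$. An $s$-heavy word stays heavy for larger $s$. Fewer than $2^{|w|}$ words of this length are ever heavy.

Use one candidate for each $i$, and refute it on a disagreement as in part 2. Also refute it if, for some $b$ and some $s\le T_i(2^b)$, the data carry an $s$-heavy word on the first half of $I_b$.

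Suppose a $k$-bit source prints $f$ with probability 1, where $k\ge1$. Take the least $b$ with $2^{b-1}>k$, so that $2^{b+1}\le8k$. By (1), the word of $f$ on the first half of $I_b$ has mass at least $2^{-k}$, and so it is eventually heavy. If $i$ is improper and $k$ is large, then $T_i(2^b)=\infty$, and $f|8k$ refutes $i$. This gives the deterministic sample bound. It also gives strongness on $R$, since each recursive function has a $k$-bit source for all large $k$.

Given $g$, use the recursion theorem to define $\phi_i$ as follows. On the first half of $I_b$ it spells the first binary word that is not $T_i(2^b)$-heavy, and elsewhere it equals $g$. As in part 2, $\phi_i$ is total, is identified, and agrees with $g$ on $H$. ∎

## 7. Open Problems

① Theorem 3 locates the least order of sample bound that permits more than enumeration on 0-1 valued functions. Characterize what can be identified with a given sample bound above this threshold.

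② The corollary to Theorem 1 shows that probabilistic laws restrict even machines that are not strong. Characterize the identifiable sets of recursive functions that remain identifiable, in the full space, after the addition of any one proper source.

## 8. Conclusion

For 0-1 valued functions and deterministic hypotheses, stochastically strong identification lies strictly between identification by enumeration (Theorem 3, part 2) and strong identification on $R$ (Theorem 1). Theorem 2 says exactly where it lies, and it applies equally to probabilistic laws.

When the data are known to be recursive, the failure of all fast explanations is a sufficient reason to wait for a slow one. When they may be random, it is not. The machine must then see that extra time is shortening its description of the data, and by part 2 of Theorem 2 no stochastically strong method does better than some schedule for checking this.

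Our machines, like those of [6], search through all hypotheses, and we make no claim for their speed. Theorem 3 exhibits a second cost, which no improvement in the search can remove. To go beyond enumeration on 0-1 valued data, an order independent machine needs a sample bound of order at least $2^k$ against $k$-bit probabilistic sources, while a linear bound suffices against deterministic ones.
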